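# Estimation and Inference for High Dimensional Factor Models with Asynchronous Regime Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies large factor models in which every series has its own hidden regime path. The paths may switch arbitrarily often and depend on each other and on the factors in any way, so none of the $NT$ states can be recovered. We show that the factors and all regime specific loadings can nevertheless be estimated consistently. When the paths stay away from exact synchronization, the estimates involve a single rotation matrix, converge at the same rate as principal components in a model without switching, and are asymptotically normal. The estimator generalizes principal components and is computable in polynomial time. The share of series in each regime is estimated uniformly over dates, which dates the turning points of the reference cycle and identifies leading and lagging series. The inferential theory assumes weakly dependent Gaussian errors with unknown variances. For two regimes, consistency is also established under unknown error distributions.

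## 1 Introduction

Large factor models with hidden regimes in the loadings now have an asymptotic theory. Liu and Chen (2016) combine eigenanalysis with the Viterbi algorithm. Urga and Wang (2024) derive rates and limit distributions for a quasi-likelihood estimator computed by EM. Barigozzi and Massacci (2025) apply principal components to the equivalent linear model and then filter the state. Qin and Qu (2026) develop Bayesian methods for large disaggregated panels. In all of these papers one state variable moves all series at once. This is why a large cross section helps: $N$ observations are informative about the same state.

Economic series do not switch together. Some lead, some lag, and some skip an episode. Since Burns and Mitchell (1946), the reference cycle has been understood as a summary of many specific cycles; see Harding and Pagan (2006) and Stock and Watson (2014). In their application, Urga and Wang (2024) find eight false recessions, and obtain better results from 50 series than from 106. They point to imperfect synchronization, and leave open both a theory of approximately synchronous switching and the selection of synchronous series.

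Existing treatments of heterogeneous timing restrict it. Hamilton and Owyang (2012) use a Bayesian model with a few clusters. Bates, Plagborg-Møller, Stock and Watson (2013) show that principal components tolerate limited instability, but do not estimate regime specific loadings.

This paper removes synchronization altogether. Series $i$ has its own state $z_{it}$, and no model is imposed on the array $(z_{it})$. There are then as many hidden states as observations, and each is seen once through noise. The usual strategy, which is to classify the states and then treat them as known, is unavailable. We obtain four results.

First, the factors and loadings are consistently estimable for every switching pattern in which each series spends a positive fraction of time in each regime. Second, away from exact synchronization, the estimates have the convergence rate of Bai (2003) and normal limits, and they can be computed in polynomial time. Asynchrony even helps here, since it removes the regime specific rotations of the synchronous model. Third, the diffusion index, which is the share of series in each regime, is consistently estimated at all dates simultaneously, including the last one. Fourth, with two regimes, consistency does not require a known error distribution. To our knowledge, no consistency or distribution theory was previously available for this model.

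The method builds on earlier ideas. Multiplying the residuals of all regimes to eliminate the state is the hybrid decoupling constraint of Vidal, Soatto, Ma and Sastry (2003). Hojjatinia, Lagoa and Dabbene (2020) correct it for noise, in a single system with observed regressors. Our correction is of the kind in Stefanski (1989), and the unknown variance is treated as in Lindsay (1989). The starting values use the exhaustive sampling of Arora, Karger and Karpinski (1999). The local expansion follows the Hessian arguments of Chen, Fernández-Val and Weidner (2021) and Wang (2022). The closest identification result is Pimentel-Alarcón (2018), for noiseless entrywise mixtures of generic low rank matrices. What is new here is a criterion that handles latent regressors and $N$ unknown variances, an identification theorem that is stable under noise for arbitrary patterns, and the resulting inference.

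Section 2 describes the model and the estimator. Section 3 gives the assumptions and the main theorems. Section 4 treats unknown error distributions, and Section 5 concludes. The Appendix contains the proofs.

We let $N,T\to\infty$ with $\log N/\log T$ bounded away from zero and infinity, and write $\delta=\min\{\sqrt N,\sqrt T\}$. The symbol $\ell$ denotes a power of $\log NT$, and $c,C$ denote positive constants; all three may change from line to line. For matrices, $\|\cdot\|$ is the spectral norm. We abbreviate "with probability approaching one" to w.p.a.1.

## 2 Identification and Estimation

For $i\le N$ and $t\le T$, let
$$x_{it}=\lambda_{ij}^{0\prime}f_t^0+e_{it}\quad\text{if } z_{it}=j,\qquad j=1,\dots,J. \tag{1}$$
Only $x_{it}$ is observed. The number of factors $r$ and the number of regimes $J\ge2$ are fixed and known. The factors, loadings and states are treated as nonrandom, that is, we condition on them. An intercept is included by letting one factor be constant.

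Let $\theta_i^0$ be the $J\times r$ matrix with rows $\lambda_{ij}^{0\prime}$, and let $m_{it}=x_{it}-e_{it}$. Symbols without the superscript $0$ denote candidate values, and $F=(f_1,\dots,f_T)$.

### 2.1 Identification

The factors can be rotated, and the regimes of each series can be relabeled. If $z_{it}=z_t$ for all $i$, there is a further indeterminacy: the factors can be rotated separately on the dates of each regime. We measure the distance from this case by
$$\kappa_{NT}=\min\frac1{NT}\sum_{i,t}(v_t-u_{i,z_{it}})^2, \tag{2}$$
where the minimum is over all real $u_{ij}$ and all $(v_t)$ with sample mean zero and sample variance one.

For $J=2$, minimizing over $u$ shows that $1-\kappa_{NT}$ is the largest eigenvalue of the correlation matrix of the $N$ state indicators, divided by $N$. Thus $\kappa_{NT}=0$ exactly when switching is synchronous up to relabeling. It stays away from zero whenever the average squared correlation between the indicators stays away from one. This covers heterogeneous leads and lags around a common Markov chain, independent chains, dispersed thresholds and dispersed break dates.

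For $a\in\mathbb R^J$, define
$$P(m;a)=\prod_{j}(m-a_j),\qquad Q_j(m;a)=\prod_{k\ne j}(m-a_k),\qquad w_j(a)=Q_j(a_j;a).$$
Whatever the state, $P(m_{it};\theta_i^0f_t^0)=0$. Proposition 1 below shows that this restriction identifies the model.

### 2.2 First Order Conditions

For a polynomial $Q$ and $s\in\mathbb R$, let $\mathcal T_sQ=\sum_{k\ge0}(-s/2)^kQ^{(2k)}/k!$. Then $\mathcal T_s\mathcal T_{s'}=\mathcal T_{s+s'}$, and $\mathbb EQ(m+e)=\mathcal T_{-\sigma^2}Q(m)$ for $e\sim\mathcal N(0,\sigma^2)$. Our loss function is
$$\rho(x;a,s)=\mathcal T_s[P(\cdot\,;a)^2](x).$$
For $J=1$ it is $(x-a)^2-s$. For $J=2$, with $y=x-(a_1+a_2)/2$ and $d=(a_1-a_2)/2$, it is
$$\rho=(y^2-d^2)^2-s(6y^2-2d^2)+3s^2.$$

The loss has three properties. First, if $e_{it}\sim\mathcal N(0,\sigma_i^2)$,
$$\mathbb E\rho(x_{it};a,s)=\rho(m_{it};a,s-\sigma_i^2). \tag{3}$$
Second, for $\tau\ge0$ and standard normal $Z$,
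$$\rho(m;a,-\tau)=\mathbb EP(m+\sqrt\tau Z;a)^2\ge J!\,\tau^J, \tag{4}$$
because the coefficient of the $J$th Hermite polynomial of $Z$ is $\tau^{J/2}$. Third, $\rho=P^2-s(P'^2+PP'')+O(s^2)$. So at $s=0$ and $x=a_z$, with $w=w_z(a)$,
$$\begin{gathered}\rho=\partial_x\rho=\partial_{a_j}\rho=0,\qquad \partial_s\rho=-w^2,\\ \partial_{a_j}\partial_{a_k}\rho=2w^21_{j=k=z},\qquad \partial_x\partial_{a_j}\rho=-2w^21_{j=z}.\end{gathered}\tag{5}$$

Write $\rho_{it}=\rho(x_{it};\theta_if_t,s_i)$. The estimating equations are
$$\begin{gathered}G_{ij}=\frac1T\sum_t(\partial_{a_j}\rho_{it})f_t=0,\qquad G_{i0}=\frac1T\sum_t\rho_{it}=0,\\ G_t=\frac1N\sum_{i,j}(\partial_{a_j}\rho_{it})\lambda_{ij}=0.\end{gathered}\tag{6}$$
By (3) and (5), every summand has mean zero at the true parameters, whichever regime is in force.

### 2.3 Algorithm

Let $K$ be a known bound on the parameters and let $n=\lceil(\log NT)^{1/2}\rceil$. Let $\mathbb B$ and $\mathbb S$ be $1/n$-nets of $\{b\in\mathbb R^r:\|b\|\le K\}$ and $[0,K]$, with $O(n^r)$ and $O(n)$ points. Put
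$$L_i(\theta,s,F)=\frac1T\sum_t\rho(x_{it};\theta f_t,s).$$
Let $s_i(F)$ be the smallest $s\in\mathbb S$ such that $L_i(\theta,s,F)\le0$ for some $\theta\in\mathbb B^J$, and let $\theta_i(F)$ be such a $\theta$. If there is none, set $s_i(F)=K$ and choose $\theta_i(F)\in\mathbb B^J$ arbitrarily. The criterion is
$$V(F)=\frac1N\sum_is_i(F). \tag{7}$$
For $J=1$, apart from the discretization, this is the principal components objective. For general $J$, inequality (4) prevents $s_i(F)$ from falling much below $\sigma_i^2$ on average, so switching cannot be used to fit the noise.

*Step 1. Draw $i_1,\dots,i_n$ independently and uniformly from $\{1,\dots,N\}$. For each choice of $(\theta_l,s_l)_{l\le n}$ in $(\mathbb B^J\times\mathbb S)^n$, form a candidate $F$ by letting $f_t$ minimize $\sum_l\rho(x_{i_lt};\theta_lf,s_l)$ over $f\in\mathbb B$. Let $\tilde F$ minimize $V$ among these candidates. Set $\tilde\theta_i=\theta_i(\tilde F)$ and $\tilde s_i=s_i(\tilde F)$.*

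*Step 2. Let $\check f_t$ minimize $\sum_i\rho(x_{it};\tilde\theta_if,\tilde s_i)$ over $f\in\mathbb B$.*

*Step 3. Starting from $(\tilde\theta,\tilde s,\check F)$, apply Newton's method to (6), with $G_t$ replaced by $G_t+B(F)\check f_t$, where $B(F)=T^{-1}\sum_t(f_t-\check f_t)\check f_t'$. Denote the limit by $(\hat\theta,\hat s,\hat F)$.*

The added term fixes the rotation and vanishes at the solution. Step 1 has $\exp(O(n\log n))=(NT)^{o(1)}$ candidates, so Steps 1 and 2 take $(NT)^{1+o(1)}$ arithmetic operations. Each Newton iteration solves a linear system of size $O(N+T)$.

### 2.4 Estimate the Diffusion Index

The diffusion index is $p_{tj}=N^{-1}\sum_i1_{z_{it}=j}$, and the reference cycle is $z_t^*=\arg\max_jp_{tj}$. With $\hat a_{it}=\hat\theta_i\hat f_t$ and $h=\delta^{-1/4}$, define
$$\hat z_{itj}=\frac{w_j(\hat a_{it})}{w_j(\hat a_{it})^2+h^2}\,\mathcal T_{\hat s_i}[Q_j(\cdot\,;\hat a_{it})](x_{it}),\qquad \hat p_{tj}=\frac1N\sum_i\hat z_{itj}, \tag{8}$$
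and $\hat z_t^*=\arg\max_j\hat p_{tj}$. Each $\hat z_{itj}$ is a noisy proxy for $1_{z_{it}=j}$, and only its averages are accurate.

The concordance of series $i$ with the reference cycle at lead $l$ is $C_i(l)=T^{-1}\sum_t1\{z_{it}=z^*_{t+l}\}$. We estimate it by $\hat C_i(l)=T^{-1}\sum_t\hat z_{i,t,\hat z^*_{t+l}}$.

## 3 Asymptotic Results

### 3.1 Assumptions

**Assumption 1.** *The $f_t^0$ lie in a compact set $\mathcal F$. Their empirical distribution converges weakly to a law $\nu^0$ with support $\mathcal F$, and $\nu^0\{f:y'f=0\}=0$ for every $y\ne0$.*

No dynamics are imposed on the factors.

**Assumption 2.** *The $\theta_i^0$ lie in a compact set $\mathcal L$, and their empirical distribution converges weakly to a law $\mu^0$ with support $\mathcal L$. For all $j\ne k$:*

*(1) $\mu^0\{\lambda_j'y=0\}=0$ for every $y\neq0$;*

*(2) $\mu^0\{\lambda_j'f=\lambda_k'g\}=0$ for every $f\in\mathcal F$ and $g\in\mathbb R^r$;*

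*(3) $\lambda_j\neq\lambda_k$ everywhere on $\mathcal L$.*

Part (2) is the counterpart of the separation condition of Urga and Wang (2024). Parts (1) and (2) hold if $\mu^0$ has a density and $0\notin\mathcal F$. They also hold when only the intercept switches, provided the $J$ intercepts and the other loadings have a joint density.

**Assumption 3.** *The errors are jointly Gaussian with mean zero and $\mathbb Ee_{it}^2=\sigma_i^2$. Their $NT\times NT$ covariance matrix $\Gamma$ has absolute row sums at most $C$ and smallest eigenvalue at least $c$.*

This permits weak serial and cross-sectional dependence of unknown form. We take $K$ to exceed all $\|f\|$ on $\mathcal F$, all $\|\lambda_j\|$ on $\mathcal L$, and all $\sigma_i^2+1$.

**Assumption 4.** *(1) $q_{ij}=T^{-1}\sum_t1_{z_{it}=j}\ge c$ for all $i,j$. (2) $\kappa_{NT}\ge c$.*

Nothing else is required of the states. They cannot be classified: with independent errors, even if everything else is known, deciding between $z_{it}=j$ and $z_{it}=k$ means distinguishing two normal laws with boundedly separated means from one draw.

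### 3.2 Asymptotic Results

**Identification of the factors and the loadings**

Let $\pi$ range over permutations of the regimes, and define
$$\begin{aligned}\mathrm{dist}(H_1,\dots,H_J)={}&\frac1T\sum_t\min_b\|f_t-H_bf_t^0\|^2\\&+\frac1N\sum_i\min_\pi\sum_j\min_b\|H_b'\lambda_{i\pi(j)}-\lambda_{ij}^0\|^2.\end{aligned}$$
Let $\mathcal H$ be the set of invertible $H$ with $\|Hf\|\le K$ on $\mathcal F$ and $\|H'^{-1}\lambda_j\|\le K$ on $\mathcal L$ for all $j$. It is compact and contains the identity.

**Proposition 1.** *Let Assumptions 1, 2 and 4(1) hold. Suppose that possibly random $\lambda_{ij}$ and $f_t$, of norm at most $K$, satisfy*
$$\frac1{NT}\sum_{i,t}P(m_{it};\theta_if_t)^2=o_p(1). \tag{9}$$
*Then $\mathrm{dist}(H_1,\dots,H_J)=o_p(1)$ for some matrices with $\|H_b\|,\|H_b^{-1}\|\le C$. Under Assumption 4(2), one can take $H_1=\dots=H_J\in\mathcal H$.*

The difficulty is that a false solution may match the true regimes in an arbitrary, cell by cell fashion. The proof first shows that any such matching forces the candidate factors to be piecewise linear in the true ones. A counting argument then bounds the number of pieces by $J$, and asynchrony leaves only one.

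**Consistency for arbitrary switching patterns**

**Theorem 1.** *Let Assumptions 1–3 and 4(1) hold.*

*(1) $N^{-1}\sum_i|\tilde s_i-\sigma_i^2|=o_p(1)$, and $(\tilde\theta,\tilde F)$ satisfies (9) and hence the conclusion of Proposition 1.*

*(2) If Assumption 4(2) also holds, there is $H\in\mathcal H$ such that, after relabeling the regimes of each series,*
$$\max_t\|\check f_t-Hf_t^0\|+\max_{i,j}\|H'\tilde\lambda_{ij}-\lambda_{ij}^0\|+\max_i|\tilde s_i-\sigma_i^2|=o_p(1).$$

*The same holds if $\tilde F$ is a global minimizer of $V$ over $\mathbb B^T$.*

Part (1) includes synchronous switching, where $J$ rotations are unavoidable. Theorems 2 and 3 use the relabeling of part (2).

**Convergence rates**

Let $\hat H=(\sum_t\hat f_tf_t^{0\prime})(\sum_tf_t^0f_t^{0\prime})^{-1}$, and define the estimation errors
$$u_{ij}=\hat H'\hat\lambda_{ij}-\lambda_{ij}^0,\qquad \tau_i=\hat s_i-\sigma_i^2,\qquad v_t=\hat H^{-1}\hat f_t-f_t^0.$$

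**Theorem 2.** *Under Assumptions 1–4, w.p.a.1 Step 3 converges to a solution of (6), and $O(\log\log NT)$ iterations give accuracy $1/(NT)$. The matrices $\hat H$ and $\hat H^{-1}$ are $O_p(1)$, and*
$$\frac1N\sum_{i,j}\|u_{ij}\|^2+\frac1N\sum_i\tau_i^2+\frac1T\sum_t\|v_t\|^2=O_p(\delta^{-2}).$$
*The largest of the $\|u_{ij}\|$, $|\tau_i|$ and $\|v_t\|$ is $O_p(\ell/\delta)$.*

Thus $NT$ hidden states cost nothing in the rate. Since $\hat H$ does not depend on the regime, replacing $f_t^0$ by $\hat f_t$ in a forecasting equation does not induce switching in its coefficients, as it does in the synchronous model.

**Limit distributions of the estimated loadings and factors**

Let $S_{ij},S_{i0},S_t$ be the left sides of (6) at the true parameters. Put $w_{it}=w_{z_{it}}(\theta_i^0f_t^0)$ and $\bar w_i=T^{-1}\sum_tw_{it}^2$. Let $\beta_{ij}=\mathbb E\,\partial G_{ij}/\partial s_i$ at the true parameters, and
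$$D_{ij}=\frac2T\sum_t1_{z_{it}=j}w_{it}^2f_t^0f_t^{0\prime},\qquad D_t=\frac2N\sum_iw_{it}^2\lambda^0_{i,z_{it}}\lambda^{0\prime}_{i,z_{it}}.$$

**Theorem 3.** *Under Assumptions 1–4, uniformly in $i,j,t$,*
$$\begin{aligned}u_{ij}&=-D_{ij}^{-1}\left(S_{ij}+\beta_{ij}S_{i0}/\bar w_i\right)+O_p(\ell/\delta^2),\\ v_t&=-D_t^{-1}S_t+O_p(\ell/\delta^2).\end{aligned}\tag{10}$$
*Let $u_i$ stack $u_{i1},\dots,u_{iJ}$. Let $\Omega_i/T$ and $\Xi_t/N$ be the covariance matrices of the leading terms of $u_i$ and $v_t$. The eigenvalues of $\Omega_i$ and $\Xi_t$ lie in $[c,C]$. For any $\epsilon>0$:*

*(1) if $T^{1/2+\epsilon}/N\to0$, then $\sqrt T\,\Omega_i^{-1/2}u_i\overset d\to\mathcal N(0,I_{rJ})$;*

*(2) if $N^{1/2+\epsilon}/T\to0$, then $\sqrt N\,\Xi_t^{-1/2}v_t\overset d\to\mathcal N(0,I_r)$.*

Up to $\epsilon$, these are the growth conditions of Bai (2003). Standard errors do not require the states. The matrices in (10) are expected derivatives of (6), so with independent errors the usual sandwich formula applies.

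**Consistency of the diffusion index and the turning points**

Comparing regimes across series requires a labeling convention. We order the regimes by frequency, as one would for expansions and recessions.

**Theorem 4.** *Let Assumptions 1–4 hold, and suppose $q_{ij}-q_{i,j+1}\ge c$ for all $i$ and $j<J$. Number the estimated regimes of each series in decreasing order of $\sum_t\hat z_{itj}$.*

*(1) $\max_{t,j}|\hat p_{tj}-p_{tj}|=o_p(1)$.*

*(2) Suppose that at each date the largest $p_{tj}$ exceeds the others by at least $c$. Then w.p.a.1 $\hat z_t^*=z_t^*$ for all $t\le T$, and $\max_i|\hat C_i(l)-C_i(l)|=o_p(1)$ for each fixed $l$.*

With two regimes, $z_t^*$ changes when half of the series have switched. In an episode where every series switches once, this is the median specific turning point, one of the targets in Stock and Watson (2014). It is dated exactly although no specific turning point can be. The result includes $t=T$, so one observation from the new phase suffices, as in the synchronous theory. The estimated concordances give a consistent way to select coincident and leading series.

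## 4 Errors with Unknown Distribution

Some restriction on the errors is necessary. Let $J=2$, let the errors be independent, and let the $z_{it}$ be i.i.d. with $\Pr(z_{it}=1)=p$. Then (1) is also a model without switching, with loadings $p\lambda^0_{i1}+(1-p)\lambda^0_{i2}$ and independent mean zero errors
$$e_{it}+(1_{z_{it}=1}-p)(\lambda_{i1}^0-\lambda_{i2}^0)'f_t^0.$$
So the regimes are not identified if the error distribution may vary freely over time. We now show that stable second and third moments are enough, provided the two regimes of each series sometimes predict nearly the same value.

Let $J=2$ and, in this section, $h=1/\log NT$. For candidate parameters put
$$y_{it}=x_{it}-\tfrac12(\lambda_{i1}+\lambda_{i2})'f_t,\qquad d_{it}=\tfrac12(\lambda_{i1}-\lambda_{i2})'f_t,$$
$$\omega_{it}=(1-|d_{it}|/h)_+,\qquad s_{ki}=\frac{\sum_t\omega_{it}y_{it}^k}{\sum_t\omega_{it}}.$$
Call the candidate *admissible* if all loadings and factors have norm at most $K$ and $T^{-1}\sum_t\omega_{it}\ge h^2$ for every $i$. Define
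$$\mathcal C=\frac1N\sum_i\Big\{\frac{s_{2i}}h+\frac1T\sum_t\big[(y_{it}^2-d_{it}^2)^2-s_{2i}(6y_{it}^2-2d_{it}^2)-4s_{3i}y_{it}\big]\Big\}. \tag{11}$$

**Theorem 5.** *Let $J=2$, let Assumptions 1, 2 and 4(1) hold, and suppose the true parameters are admissible. Let the errors be independent, with $\mathbb Ee_{it}=0$, $\mathbb Ee_{it}^2=\sigma_i^2$, $\mathbb Ee_{it}^3=\gamma_i$ and $\mathbb Ee_{it}^{12}\le C$. Then any admissible minimizer of $\mathcal C$ satisfies (9), and hence the conclusion of Proposition 1.*

Admissibility of the truth is a crossing condition. It asks that $d_{it}^0$ be within $h$ of zero on a fraction of dates of order at least $h^2$. A density bounded below near zero would give a fraction of order $h$.

## 5 Conclusions

Synchronization is not needed for estimation and inference in large factor models with regime switching. The factors, the regime specific loadings and the reference cycle can be recovered without modeling or classifying the individual states.

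The results have limits. Rates and limit distributions are proved for Gaussian errors and bounded factors, with $r$ and $J$ known and every series visiting every regime. When $\kappa_{NT}\to0$ we prove only consistency; the exactly synchronous case has the limit theory of Urga and Wang (2024). Step 1 establishes polynomial time computability, but its list of candidates would be long in practice, and we report no numerical evidence. Inference under the conditions of Section 4 remains open.

# APPENDIX

## A Details for Proposition 1

We use two consequences of Assumptions 1 and 2.

**(F1)** If $g(\theta,y)$ is continuous and $y$ ranges over a compact set, then $N^{-1}\sum_ig(\theta_i^0,y)\to\int g\,d\mu^0$ uniformly in $y$. The same holds for the factors.

**(F2)** For each $\varepsilon>0$ there is $\eta>0$ such that, for every unit vector $y$, the set $\{|y'f|\le\eta\}$ has mass at most $\varepsilon$ under $\nu^0$ and, for large $T$, under the empirical distribution. The same holds for $\{|y'\lambda_j|\le\eta\}$.

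To see (F2), note that $\int\min\{1,(2-|y'f|/\eta)_+\}\,d\nu^0$ is continuous in $y$ and decreases to zero as $\eta\downarrow0$. Then apply Dini's theorem and (F1).

Now take bounded nonrandom arrays $\xi_i=(\theta_i^0,\cdot)$ and $\zeta_t=(f_t^0,\cdot)\in\mathbb R^{2r}$, whose second components will be specified later. Let $\chi_j^{NT}$ put mass $1/(NT)$ on $(\xi_i,\zeta_t)$ for each cell with $z_{it}=j$. Along a subsequence, the empirical distributions of $\xi_i$ and $\zeta_t$ converge weakly to some $\mu$ and $\nu$, and $\chi_j^{NT}\to\chi_j$. Since $\sum_j\chi_j=\mu\otimes\nu$, each $\chi_j$ has a density $\varphi_j(\xi,\zeta)$ with respect to $\mu\otimes\nu$, and $\sum_j\varphi_j=1$.

**Lemma 1.** *Let Assumptions 1, 2 and 4(1) hold. There are countably many disjoint Borel sets $A_b$, with $\nu(A_b)>0$ and $\sum_b\nu(A_b)=1$, and distinct subspaces $U_b\supset A_b$ with the following properties. Say that $j$ is attached to $b$ at $\xi$ if $\int_{A_b}\varphi_j(\xi,\zeta)\,\nu(d\zeta)>0$.*

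*(1) If $x$ is not orthogonal to $U_b$, then $x'\zeta\ne0$ for $\nu$-almost every $\zeta\in A_b$. The projection of $U_b$ on the first $r$ coordinates is onto.*

*(2) For almost every $\xi$, each $j$ is attached to some $b$, and each $b$ has some $j$ attached to it.*

*(3) Suppose that for almost every $\xi$ each $j$ is attached to only one $b$. Then there are at most $J$ sets $A_b$, each of mass at least $c$. Under Assumption 4(2) there is only one.*

**Proof.** We construct the sets in stages $d=0,\dots,2r$. Before stage $d$, the remaining set meets every subspace of dimension less than $d$ in a null set. Two distinct subspaces of dimension $d$ intersect in lower dimension. Hence at most countably many of them meet the remaining set in positive mass. Take these as subspaces $U_b$, take their intersections with the remaining set, made disjoint, as the $A_b$, and remove them. After stage $2r$ no mass remains.

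By construction, $A_b$ meets every proper subspace of $U_b$ in a null set, which gives the first claim of (1). The second follows from $\nu(A_b)>0$ and Assumption 1.

Testing Assumption 4(1) against nonnegative continuous functions of $\xi$ gives
$$\int\varphi_j(\xi,\zeta)\,\nu(d\zeta)\ge c\quad\text{for almost every }\xi.$$
Together with $\sum_j\varphi_j=1$, this proves (2) and the first claim of (3).

Under Assumption 4(2), passing to the limit in (2) of Section 2.1 gives
$$\sum_j\int(v(\zeta)-u_j(\xi))^2\,d\chi_j\ge c\,\mathrm{Var}_\nu(v)$$
for continuous $u_j$ and $v$. Since $\chi_j\le\mu\otimes\nu$, this extends to bounded Borel functions by $L^2$ approximation. Take $v=1_{A_1}$, and let $u_j(\xi)$ indicate that $j$ is attached to $1$ at $\xi$. The left side is zero, so $\nu(A_1)=1$. ∎

**Proof of Proposition 1.** It suffices to treat nonrandom sequences, and to show that every subsequence has a further subsequence along which the conclusion holds. Indeed, it then follows by contradiction that for each $\varepsilon>0$ there is $\eta>0$ such that, for large $N,T$, a value of (9) below $\eta$ implies a minimal distance below $\varepsilon$.

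Take $\xi_i=(\theta_i^0,\theta_i)$ and $\zeta_t=(f_t^0,f_t)$.

Step (1): *each piece is a rotation.* By (9), $\prod_k(\lambda_j^{0\prime}f^0-\lambda_k'f)=0$ holds $\chi_j$-almost everywhere. By Fubini's theorem and Lemma 1(1), for almost every $\xi$, whenever $j$ is attached to $b$ there is $k$ with
$$(\lambda_j^0,-\lambda_k)\perp U_b.$$
Fix $b$. By Lemma 1(2), this holds with positive $\mu$-probability for some pair $(j,k)$. If $(y,0)\in U_b$, then $\lambda_j^{0\prime}y=0$ with positive probability, so $y=0$ by Assumption 2(1).

Thus the projection of $U_b$ on the last $r$ coordinates is injective, while its projection on the first $r$ is onto. Hence $U_b=\{(y,H_by):y\in\mathbb R^r\}$ with $H_b$ invertible, and the $H_b$ are distinct. We have shown that, for almost every $\xi$,
$$j\text{ attached to }b\quad\Longrightarrow\quad\lambda_j^0=H_b'\lambda_k\ \text{ for some }k. \tag{12}$$

Step (2): *counting.* Let $\mathcal K_j(\xi)$ be the set of $k$ such that $\lambda_j^0=H_b'\lambda_k$ for some $b$. It is nonempty by (12). If $k\in\mathcal K_j\cap\mathcal K_{j'}$ with $j\ne j'$, then $\lambda_j^0=G\lambda_{j'}^0$ for one of countably many matrices $G$. This event is null by Assumption 2(2), applied with any $f\in\mathcal F$ and $g=G'f$.

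So the $J$ sets $\mathcal K_j$ are nonempty disjoint subsets of $\{1,\dots,J\}$. Therefore $\mathcal K_j=\{\pi(j)\}$ for a permutation $\pi$ depending on $\xi$.

If $j$ is attached to both $b$ and $b'\neq b$, then $(H_b^{-1}-H_{b'}^{-1})'\lambda_j^0=0$. This event is null by Assumption 2(1). Thus Lemma 1(3) applies.

Step (3): *conclusion.* There are at most $J$ matrices $H_b$; repeat one if necessary. The two summands defining $\mathrm{dist}$ are continuous functions of $\zeta$ and $\xi$ that vanish almost everywhere. Hence $\mathrm{dist}\to0$ along the subsequence.

We have $\|H_bf^0\|\le K$ on a set of mass at least $c$. For some $j$, we also have $\|H_b'^{-1}\lambda_j^0\|\le K$ on a set of mass at least $1/J$. By (F2), $\|H_b\|$ and $\|H_b^{-1}\|$ are at most $C$. Under Assumption 4(2) there is one matrix. These inequalities then hold almost everywhere for every $j$, hence on the supports, so the matrix lies in $\mathcal H$. ∎

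## B Details for Theorem 1

Call $W_{it}$ a *cell variable* if it is a polynomial in $e_{it}$ of bounded degree, with bounded nonrandom coefficients that may depend on $(i,t)$. Under Assumption 3 we use three standard facts.

- By the Gaussian Poincaré inequality, $\mathrm{Var}\,g(e)\le\|\Gamma\|\,\mathbb E\|\nabla g\|^2$, and $\|\Gamma\|\le C$.
- By Wick's formula, cell variables satisfy $|\mathrm{Cov}(W_{it},\tilde W_{kt'})|\le C|\mathrm{Cov}(e_{it},e_{kt'})|$.
- A polynomial $g$ of degree $d$ in Gaussian variables satisfies $\|g\|_{L^p}\le p^{d/2}\|g\|_{L^2}$ for $p\ge2$ (Janson, 1997, Theorem 5.10). Taking $p=\log NT$, the maximum of $O(N+T)$ such polynomials of bounded degree is $O_p(\ell)$ times their largest $L^2$ norm.

**Lemma 2.** *Under Assumption 3, let $W$ be a centered array of cell variables and $\tilde W$ any array of cell variables.*

*(1) The row, column and overall averages of $W$ have $L^2$ norms $O(T^{-1/2})$, $O(N^{-1/2})$ and $O((NT)^{-1/2})$. The largest row or column average is $O_p(\ell/\delta)$.*

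*(2) $\|W\|/\sqrt{NT}=O_p(\delta^{-1/2})$.*

*(3) $\max_i|T^{-1}\sum_t\tilde W_{it}\,N^{-1}\sum_kW_{kt}|=O_p(\ell/\delta^2)$, and likewise with rows and columns exchanged.*

**Proof.** Part (1) follows from the first and third facts.

For (2), $\|W\|^4\le\sum_{i,k}(\sum_tW_{it}W_{kt})^2$. Each inner sum has variance at most $CT$. For each $i$, the absolute values of the means sum over $k$ to at most $CT$. Hence $\mathbb E\|W\|^4\le C(N^2T+NT^2)$.

For (3), the mean of the $i$th quantity is $O(1/N)$ by the covariance bound. Its derivative with respect to $e_{kt}$ is
$$\frac{1_{k=i}}{T}\,\frac{\partial\tilde W_{it}}{\partial e_{it}}\,\frac1N\sum_{k'}W_{k't}+\frac1{NT}\,\tilde W_{it}\,\frac{\partial W_{kt}}{\partial e_{kt}}.$$
The expected squared gradient is therefore $O(1/(NT))$. So the $L^2$ norm is $O(\delta^{-2})$, and the third fact bounds the maximum. ∎

In particular, for each fixed $p$, all row and column averages of $x_{it}^{2p}$ are at most $C$ w.p.a.1.

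**Lemma 3.** *Let Assumptions 1, 2 and 4(1) hold, and let $N,T$ be large.*

*(1) $\bar w_i\ge c$, and the eigenvalues of all $D_{ij}$ and $D_t$ lie in $[c,C]$.*

*(2) Let $\Phi_t(g)=N^{-1}\sum_iP(m_{it};\theta_i^0g)^2$. For each $\varepsilon>0$ and each bounded set, there is $\eta>0$ such that $\Phi_t(g)\ge\eta$ for all $t$ and all $g$ in that set with $\|g-f_t^0\|\ge\varepsilon$.*

**Proof.** By Assumption 2(3) and compactness, $\|\lambda_{ij}^0-\lambda_{ik}^0\|\ge c$ for $j\ne k$. Fix a unit vector $y$. By (F2), for small $\eta$ all but half of the dates with $z_{it}=j$ satisfy both $|y'f_t^0|\ge\eta$ and $|w_{it}|\ge(c\eta)^{J-1}$. This gives the lower bounds on $D_{ij}$ and $\bar w_i$.

Next,
$$y'D_ty\ge\frac2N\sum_i\min_jw_j(\theta_i^0f_t^0)^2(\lambda_{ij}^{0\prime}y)^2,\qquad \Phi_t(g)\ge\frac1N\sum_i\min_jP(\lambda_{ij}^{0\prime}f_t^0;\theta_i^0g)^2.$$
By (F1), the right sides are uniformly close to integrals that are continuous in $(f_t^0,y)$ and $(f_t^0,g)$. By Assumption 2(1)–(2), the integrands are positive almost surely, in the second case when $g\ne f_t^0$. Compactness completes the proof. ∎

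**Lemma 4.** *Let Assumptions 1–3 and 4(1) hold. Let $F\in\mathbb B^T$ and $H\in\mathcal H$ be random, with $T^{-1}\sum_t\|f_t-Hf_t^0\|^2=o_p(1)$. Then $\max_i|s_i(F)-\sigma_i^2|=o_p(1)$ and, after relabeling, $\max_i\|\theta_i(F)H-\theta_i^0\|=o_p(1)$.*

**Proof.** Let $\bar L_i(\vartheta,\tau)=T^{-1}\sum_t\rho(m_{it};\vartheta f_t^0,\tau)$. These functions are uniformly Lipschitz on bounded sets. Replace $f_t$ by $Hf_t^0$ using the Cauchy–Schwarz inequality, and apply (3) and Lemma 2(1) to each coefficient of the resulting polynomial in $(\theta H,s)$. This gives
$$L_i(\theta,s,F)=\bar L_i(\theta H,s-\sigma_i^2)+o_p(1)$$
uniformly in $i,\theta,s$.

Fix a small $\varepsilon>0$. By (5) and Lemma 3(1),
$$\bar L_i(\theta_i^0,\varepsilon)=-\varepsilon\bar w_i+O(\varepsilon^2)\le-c\varepsilon.$$
The rows of $\theta_i^0H^{-1}$ have norm at most $K$. So w.p.a.1, for all $i$, the net point nearest to $(\theta_i^0H^{-1},\sigma_i^2+\varepsilon)$ has $L_i\le0$. By (4), w.p.a.1 no point with $s\le\sigma_i^2-\varepsilon$ has $L_i\le0$. This proves the first claim. It also shows that $\max_i\bar L_i(\theta_i(F)H,0)=o_p(1)$.

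Suppose that $\lambda_{ij}^0$ is at distance at least $\varepsilon$ from every row of $\vartheta$. By (F2) and Assumption 4(1), on at least $cT$ dates we have $z_{it}=j$ and $|P(m_{it};\vartheta f_t^0)|\ge(\varepsilon\eta)^J$. Then $\bar L_i(\vartheta,0)\ge c(\varepsilon\eta)^{2J}$. Hence each $\lambda_{ij}^0$ is within $o_p(1)$ of a row of $\theta_i(F)H$, uniformly in $i$. Since the $\lambda_{ij}^0$ are separated, the matching is a permutation. ∎

**Proof of Theorem 1.** Write $\bar\sigma^2=N^{-1}\sum_i\sigma_i^2$.

Step (1): *an upper bound on $V(\tilde F)$.* Consider the candidate $F^*$ generated by the net points nearest to $(\theta_{i_l}^0,\sigma_{i_l}^2)$, $l\le n$. Let
$$\varepsilon_t=\sup_{\|f\|\le K}\Big|\frac1n\sum_l\rho(x_{i_lt};\theta_lf,s_l)-\Phi_t(f)\Big|.$$
Rounding to the net contributes $O(1/n)$ to $\mathbb E\varepsilon_t$. Without rounding, each coefficient of this polynomial in $f$ is an average of $n$ independent draws from $N$ cell variables. By (3) and Lemma 2(1), it is within $O(n^{-1/2}+N^{-1/2})$ in $L^2$ of the corresponding coefficient of $\Phi_t$. So $\max_t\mathbb E\varepsilon_t\to0$.

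Since $\Phi_t(f_t^0)=0$, we get $\Phi_t(f_t^*)\le2\varepsilon_t+C/n$. Lemma 3(2) gives $T^{-1}\sum_t\|f_t^*-f_t^0\|^2=o_p(1)$. By Lemma 4 with $H=I$,
$$V(\tilde F)\le V(F^*)=\bar\sigma^2+o_p(1). \tag{13}$$
A global minimizer also satisfies (13), which is the only property of $\tilde F$ used below.

Step (2): *a uniform law of large numbers.* Let $W^{(k)}_{it}=x_{it}^k-\mathbb Ex_{it}^k$, and define
$$\epsilon_i(F)=\sup_{\theta,s}\Big|L_i(\theta,s,F)-\frac1T\sum_t\rho(m_{it};\theta f_t,s-\sigma_i^2)\Big|.$$
The difference inside is a fixed finite sum of terms $\alpha(\theta,s)\,T^{-1}\sum_t\alpha'(f_t)W_{it}^{(k)}$, where $\alpha$ and $\alpha'$ are bounded monomials. Hence, by Lemma 2(2),
$$\sup_F\frac1N\sum_i\epsilon_i(F)\le C\sum_{k\le2J}\frac{\|W^{(k)}\|}{\sqrt{NT}}=o_p(1). \tag{14}$$

Step (3): *part (1).* If $\tilde s_i<\sigma_i^2$, then $L_i(\tilde\theta_i,\tilde s_i,\tilde F)\le0$, so (4) gives $J!(\sigma_i^2-\tilde s_i)^J\le\epsilon_i(\tilde F)$. By (14), $N^{-1}\sum_i(\sigma_i^2-\tilde s_i)_+=o_p(1)$. With (13), this yields $N^{-1}\sum_i|\tilde s_i-\sigma_i^2|=o_p(1)$.

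For every $i$,
$$\frac1T\sum_tP(m_{it};\tilde\theta_i\tilde f_t)^2\le\epsilon_i(\tilde F)+C|\tilde s_i-\sigma_i^2|.$$
If $L_i\le0$, this follows from the Lipschitz continuity of $\rho$ in $s$. Otherwise $\tilde s_i-\sigma_i^2\ge1$ and it is trivial. Averaging over $i$ proves (9).

Step (4): *part (2).* Proposition 1 provides $H\in\mathcal H$ to which Lemma 4 applies, with $F=\tilde F$. This gives the claims for $\tilde\theta_i$ and $\tilde s_i$. By these claims, (3) and Lemma 2(1),
$$\frac1N\sum_i\rho(x_{it};\tilde\theta_if,\tilde s_i)=\Phi_t(H^{-1}f)+o_p(1)$$
uniformly in $t$ and $\|f\|\le K$. The net contains a point within $1/n$ of $Hf_t^0$. So $\max_t\Phi_t(H^{-1}\check f_t)=o_p(1)$, and Lemma 3(2) finishes the proof. ∎

## C Details for Theorem 2 and Theorem 3

For a vector $\Delta$ with blocks $(u_i,\tau_i)$, $i\le N$, and $v_t$, $t\le T$, let $\|\Delta\|_\infty$ be the largest block norm, and let
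$$\|\Delta\|_2^2=\frac1N\sum_i(\|u_i\|^2+\tau_i^2)+\frac1T\sum_t\|v_t\|^2.$$
In Lemmas 5 and 6, $u,\tau,v$ are arbitrary.

**Lemma 5.** *Under Assumptions 1, 2 and 4, for large $N,T$ and all $(u,v)$,*
$$\frac1{NT}\sum_{i,t}w_{it}^2\big(u_{i,z_{it}}'f_t^0+\lambda_{i,z_{it}}^{0\prime}v_t\big)^2+\Big\|\frac1T\sum_tv_tf_t^{0\prime}\Big\|^2\ge c\,\|(u,v)\|_2^2.$$

**Proof.** Otherwise, along a subsequence, there are $(u,v)$ of norm one for which both terms tend to zero.

We first make $(u,v)$ bounded. Let $u^*$ minimize the first term given $v$. By Lemma 3(1), $\|u^*\|_\infty\le C$, and $\|u-u^*\|_2^2$ is at most $C$ times the first term. Replace $u$ by $u^*$, and then replace $v$ in the same way by its minimizer given $u^*$. Now $(u,v)$ is uniformly bounded, its norm tends to one, and both terms still tend to zero.

Apply Lemma 1 with $\xi_i=(\theta_i^0,u_i)$ and $\zeta_t=(f_t^0,v_t)$. By Assumptions 1 and 2(3), $w_j(\theta^0f^0)\ne0$ almost everywhere. Hence $u_j'f^0+\lambda_j^{0\prime}v=0$ holds $\chi_j$-almost everywhere. So for almost every $\xi$, $(u_j,\lambda_j^0)\perp U_b$ whenever $j$ is attached to $b$.

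By Lemma 1(2) and Assumption 2(1), $U_b$ contains no vector $(0,y)$ with $y\ne0$. Thus $U_b=\{(y,G_by):y\in\mathbb R^r\}$ for distinct matrices $G_b$, and attachment implies $u_j=-G_b'\lambda_j^0$. By Assumption 2(1), each $j$ is almost surely attached to only one $b$. Lemma 1(3) leaves a single matrix $G$.

The second term gives $G\int ff'\,d\nu^0=0$, so $G=0$. Then $u=0$ and $v=0$ almost everywhere, which contradicts the unit norm. ∎

Let $\psi$ collect all parameters and let $G(\psi)$ collect the left sides of (6). Put $S=G(\psi^0)$, $\hat{\mathcal J}=\nabla G(\psi^0)$ and $\mathcal J=\mathbb E\hat{\mathcal J}$. By (3) and (5),
$$\begin{aligned}
(\mathcal J\Delta)_{ij}&=D_{ij}u_{ij}+\beta_{ij}\tau_i+\frac2T\sum_t1_{z_{it}=j}w_{it}^2f_t^0\lambda_{ij}^{0\prime}v_t,\\
(\mathcal J\Delta)_{i0}&=-\bar w_i\tau_i,\\
(\mathcal J\Delta)_t&=D_tv_t+\frac1N\sum_i\big(2w_{it}^2\lambda_{i,z_{it}}^0f_t^{0\prime}u_{i,z_{it}}+\tilde\beta_{it}\tau_i\big),
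\end{aligned}\tag{15}$$
with bounded $\beta_{ij}$ and $\tilde\beta_{it}$. The second line involves neither $u$ nor $v$. This triangular form is what allows for unknown variances.

Let $\mathcal D$ be the block diagonal part of $\mathcal J$, with one block for each series and one for each date. By Lemma 3(1), its blocks have uniformly bounded inverses. Write $\hat{\mathcal J}=\mathcal D+\mathcal W+\mathcal O$, where $\mathcal W$ is block diagonal and centered, and $\mathcal O$ is the off-diagonal part. The entries of $\mathcal O$ are cell variables divided by $T$ or $N$. Lemma 2 and the Cauchy–Schwarz inequality give
$$\begin{gathered}\|S\|_\infty+\|\mathcal W\|_{\infty\to\infty}=O_p(\ell/\delta),\qquad \|\hat{\mathcal J}-\mathcal J\|_{2\to2}=o_p(1),\\ \|\mathcal O\|_{2\to\infty}\le C\ \text{ w.p.a.1.}\end{gathered}\tag{16}$$

For a positive definite matrix $R$ and vectors $g_t$, define $\Pi$ by
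$$(\Pi\Delta)_t=R\,\Big(\frac1T\sum_{t'}v_{t'}g_{t'}'\Big)R\,g_t,$$
with all other components zero.

**Lemma 6.** *Let Assumptions 1–4 hold. Let $R$ and $g_t$ be possibly random. Suppose the eigenvalues of $R$ lie in $[c,C]$ w.p.a.1, and $\max_t\|g_t-f_t^0\|=o_p(1)$. Then $\|(\hat{\mathcal J}+\Pi)^{-1}\|_{\infty\to\infty}\le C$ w.p.a.1.*

**Proof.** Let $y=(\mathcal J+\Pi)\Delta$. The second line of (15) gives $\|\tau\|_2\le C\|y\|_2$. Take the inner product of the other two lines with $(u,v)$. Apart from terms bounded by $C\|\tau\|_2\|(u,v)\|_2$, the result is twice the first term in Lemma 5, plus
$$\Big\|R^{1/2}\Big(\frac1T\sum_tv_tg_t'\Big)R^{1/2}\Big\|_F^2.$$
By Lemma 5 and the assumption on $g_t$, this sum is at least $c\|(u,v)\|_2^2$ w.p.a.1. Hence $\|\Delta\|_2\le C\|y\|_2$.

By (16), the same bound holds for $y=(\hat{\mathcal J}+\Pi)\Delta$. For this $y$,
$$\Delta=\mathcal D^{-1}(y-\mathcal W\Delta-\mathcal O\Delta-\Pi\Delta).$$
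Thus $\|\Delta\|_\infty\le C\|y\|_\infty+o_p(1)\|\Delta\|_\infty+C\|\Delta\|_2$. Since $\|\Delta\|_2\le C\|y\|_\infty$, the claim follows. ∎

**Proof of Theorem 2 and Theorem 3.**

Step (1): *coordinates.* Let $H_*=(\sum_t\check f_t\check f_t')(\sum_tf_t^0\check f_t')^{-1}$. By Theorem 1(2), $H_*=H+o_p(1)$, and by construction $B(H_*F^0)=0$.

Change variables from $(\theta_i,f_t)$ to $(\theta_iH_*,H_*^{-1}f_t)$, and multiply the $(i,j)$th equation by $H_*^{-1}$ and the $t$th by $H_*'$. Newton's method is invariant under such linear changes. The system in Step 3 of the algorithm becomes
$$G(\psi)+\Pi(\psi-\psi^0)=0, \tag{17}$$
with $R=H_*'H_*$ and $g_t=H_*^{-1}\check f_t$. The starting point is within $o_p(1)$ of $\psi^0$ in $\|\cdot\|_\infty$.

Step (2): *convergence.* Each component of $G$ is a row or column average of polynomials. So w.p.a.1, $\nabla G$ is Lipschitz in $\|\cdot\|_\infty$, with constant $C$, on the unit ball around $\psi^0$.

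By Lemma 6 and (16), the map
$$\psi\mapsto\psi-(\hat{\mathcal J}+\Pi)^{-1}[G(\psi)+\Pi(\psi-\psi^0)]$$
is w.p.a.1 a contraction of a small fixed ball around $\psi^0$ into itself. Hence (17) has a root $\hat\psi$ with
$$\|\hat\psi-\psi^0\|_\infty\le C\|S\|_\infty=O_p(\ell/\delta).$$
On that ball the Jacobian of (17) is Lipschitz and has a bounded inverse. Newton's method therefore converges quadratically to $\hat\psi$ from a starting point at distance $o_p(1)$. This gives the iteration count.

In the original coordinates, (6) implies the identity
$$\frac1T\sum_tG_tf_t'=\frac1N\sum_{i,j}\lambda_{ij}G_{ij}'.$$
At the root the right side is zero and $G_t=-B(\hat F)\check f_t$. Thus $B(\hat F)\,T^{-1}\sum_t\check f_t\hat f_t'=0$. The last matrix is invertible w.p.a.1, so $B(\hat F)=0$ and (6) holds.

Step (3): *expansion.* We have $H_*^{-1}\hat H=I+O_p(\ell/\delta)$, and the solution set of (6) is invariant under rotations. So the vector $\Delta$ of estimation errors in Theorem 2 satisfies
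$$G(\psi^0+\Delta)=0,\qquad\|\Delta\|_\infty=O_p(\ell/\delta).$$
Let $\Pi_0$ correspond to $R=I$ and $g_t=f_t^0$. The definition of $\hat H$ gives $\Pi_0\Delta=0$.

Put $\Delta^1=-\mathcal D^{-1}S$. By (15), its $u$ and $v$ blocks are the leading terms in (10). Taylor's theorem yields, in $\|\cdot\|_\infty$,
$$(\hat{\mathcal J}+\Pi_0)(\Delta-\Delta^1)=-(\mathcal W+\mathcal O+\Pi_0)\Delta^1+O_p(\ell/\delta^2).$$
The blocks of $\Delta^1$ are row and column averages of centered cell variables. Therefore:

- $\mathcal W\Delta^1=O_p(\ell/\delta^2)$, by (16);
- $\mathcal O\Delta^1=O_p(\ell/\delta^2)$, by Lemma 2(3);
- $\Pi_0\Delta^1=O_p((NT)^{-1/2})$, by Lemma 2(1).

Lemma 6 now gives $\|\Delta-\Delta^1\|_\infty=O_p(\ell/\delta^2)$, which proves (10). Since $\mathbb E\|\Delta^1\|_2^2=O(\delta^{-2})$, Theorem 2 follows.

Step (4): *normality.* Let $y=(y_1,\dots,y_J)$ be a unit vector, possibly depending on $N,T$. Let $g(e)$ be $\sqrt T$ times the inner product of $y$ with the leading term of $u_i$. Then $g=T^{-1/2}\sum_tW_{it}$ for centered cell variables $W_{it}$, so $\mathrm{Var}\,g\le C$.

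Projecting $g$ on the linear span of the errors gives
$$\mathrm{Var}\,g\ge(\mathbb E\nabla g)'\,\Gamma\,(\mathbb E\nabla g)\ge c\|\mathbb E\nabla g\|^2.$$
By (3) and (5), $\mathbb E\,\partial g/\partial e_{it}=T^{-1/2}\alpha_t$, where $\alpha_t=2w_{it}^2\,y_{z_{it}}'D_{i,z_{it}}^{-1}f_t^0$. By the definition of $D_{ij}$,
$$\frac1T\sum_t\alpha_t\,f_t^{0\prime}y_{z_{it}}=\|y\|^2=1.$$
The Cauchy–Schwarz inequality gives $T^{-1}\sum_t\alpha_t^2\ge c$. Hence $\mathrm{Var}\,g\ge c$.

Theorem 2.2 of Chatterjee (2009) bounds the total variation distance between the law of $g(e)$ and the normal law with the same mean and variance by
$$\frac{2\sqrt5\,\|\Gamma\|^{3/2}\,(\mathbb E\|\nabla g\|^4)^{1/4}(\mathbb E\|\nabla^2g\|^4)^{1/4}}{\mathrm{Var}\,g}.$$
Here $\mathbb E\|\nabla g\|^4\le C$. The Hessian is diagonal, so $\mathbb E\|\nabla^2g\|^4\le C/T$. The distance is thus $O(T^{-1/4})$.

The remainder in (10), multiplied by $\sqrt T$, is $O_p(\ell\sqrt T/N+\ell/\sqrt T)=o_p(1)$. The Cramér–Wold device proves Theorem 3(1). For part (2), exchange rows and columns. The same argument applies with $\alpha_i=2w_{it}^2\,y'D_t^{-1}\lambda_{i,z_{it}}^0$, for which $N^{-1}\sum_i\alpha_i\lambda_{i,z_{it}}^{0\prime}y=1$. ∎

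## D Proof of Theorem 4

We first use the relabeling of Theorem 2. Let $z^0_{itj}$ be (8) evaluated at the true parameters.

The derivatives of (8) with respect to $(a,s)$ are bounded by $Ch^{-2}(1+|x_{it}|^J)$. By Theorem 2, all row and column averages of $|\hat z_{itj}-z_{itj}^0|$ are therefore uniformly $O_p(\ell/(\delta h^2))=o_p(1)$.

Next, $hz^0_{itj}$ is a cell variable. By Lemma 2(1), the row and column averages of $z^0_{itj}-\mathbb Ez^0_{itj}$, with any bounded nonrandom weights, are uniformly $O_p(\ell/(\delta h))$.

Finally, write $w=w_j(\theta_i^0f_t^0)$. Since $Q_j(m_{it};\theta_i^0f_t^0)=w\,1_{z_{it}=j}$,
$$|\mathbb Ez^0_{itj}-1_{z_{it}=j}|\le\frac{h^2}{w^2+h^2}\le\frac{h_0^2}{w^2+h_0^2}$$
for any fixed $h_0\ge h$. By (F1), the column and row averages of the last expression are uniformly close to its integrals against $\mu^0$ and $\nu^0$. By Assumptions 1 and 2, $w\ne0$ almost surely in both integrals. Dini's theorem shows that they tend to zero uniformly as $h_0\downarrow0$.

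We have shown that $\max_{t,j}|\hat p_{tj}-p_{tj}|=o_p(1)$ and that, for bounded nonrandom $y_t$,
$$\max_{i,j}\Big|\frac1T\sum_ty_t(\hat z_{itj}-1_{z_{it}=j})\Big|=o_p(1). \tag{18}$$
Taking $y_t=1$ shows that the labeling in the theorem agrees w.p.a.1 with that of Theorem 2. This proves part (1).

Under the margin condition, part (1) implies that $\hat z_t^*=z_t^*$ for all $t$ w.p.a.1. On this event, apply (18) with $y_t=1\{z^*_{t+l}=j\}$ and sum over $j$. ∎

## E Proof of Theorem 5

All bounds below are uniform over admissible candidates. Let $W^{(k)}_{it}=x_{it}^k-\mathbb Ex_{it}^k$. By independence and the moment bound, the calculation in Lemma 2(2) gives $\|W^{(k)}\|/\sqrt{NT}=O_p(\delta^{-1/2})$ for $k\le3$.

Step (1): *the weighted moments.* Let $\bar y_{it}=y_{it}-e_{it}$, which is bounded, and put $X_i=\sum_t\omega_{it}\bar y_{it}^2/\sum_t\omega_{it}$. Then
$$s_{2i}=\sigma_i^2+X_i+r_{2i},\qquad s_{3i}=\gamma_i+O(\sqrt{X_i})+r_{3i},$$
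where $r_{ki}=\sum_t\omega_{it}(y_{it}^k-\mathbb Ey_{it}^k)/\sum_t\omega_{it}$, with the expectation taken for fixed candidate values.

The numerator of $r_{ki}$, divided by $T$, is a sum of terms $T^{-1}\sum_t\alpha(\theta_i,f_t)W^{(k')}_{it}$ with $k'\le3$. Here $\alpha$ is bounded and has Lipschitz constant $C/h$. Round each $f_t$ to an $h^6$-net. This changes $\alpha$ by $O(h^5)$. After rounding, each term splits into $O(h^{-6r})$ terms of the form $\alpha_i(W^{(k')}v)_i/T$, with $|\alpha_i|\le C$ and $v\in\{0,1\}^T$.

The denominator of $r_{ki}$, divided by $T$, is at least $h^2$. Hence
$$\Big(\frac1N\sum_ir_{ki}^2\Big)^{1/2}=h^{-2}\,O_p\big(h^5+h^{-6r}\delta^{-1/2}\big)=O_p(h^3).$$

Step (2): *the criterion.* With $(\sigma_i^2,\gamma_i)$ in place of $(s_{2i},s_{3i})$, direct expansion shows that the square bracket in (11) has mean
$$(\bar y_{it}^2-d_{it}^2)^2+\mathbb Ee_{it}^4-6\sigma_i^4.$$
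The first term equals $P(m_{it};\theta_if_t)^2$. The coefficient of $x_{it}^4$ in the bracket is one, so this power contributes a term free of the parameters. The lower powers are controlled as in (14).

Put $Y_i=1+T^{-1}\sum_tx_{it}^2$, so that $N^{-1}\sum_iY_i^2=O_p(1)$. Restoring $(s_{2i},s_{3i})$ changes the $i$th time average by at most $C(\sqrt{X_i}+|r_{2i}|+|r_{3i}|)Y_i$. By Step (1),
$$\mathcal C=\mathcal C_0+\frac1{NT}\sum_{i,t}P(m_{it};\theta_if_t)^2+\frac1N\sum_i\Big(\frac{X_i}h+O(\sqrt{X_i}\,Y_i)\Big)+o_p(1),$$
where $\mathcal C_0$ does not depend on the parameters.

Step (3): *comparison with the truth.* Since $C\sqrt{X_i}\,Y_i\le X_i/h+C^2hY_i^2/4$, every admissible candidate satisfies
$$\mathcal C\ge\mathcal C_0+\frac1{NT}\sum_{i,t}P(m_{it};\theta_if_t)^2-o_p(1).$$
At the true parameters, $P=0$ and $|\bar y_{it}|=|d_{it}|$. Thus $X_i\le h^2$, and $\mathcal C\le\mathcal C_0+o_p(1)$. A minimizer therefore satisfies (9), and Proposition 1 applies. ∎
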